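\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{The Antenna--Pilot Region of Sparse Channel Estimation:\\
Deterministic and Stable Kronecker Fourier Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wideband massive MIMO channel with $L$ paths is observed on $O_\theta$
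antennas and $O_\tau$ pilot subcarriers. When the paths have distinct delays
and angles, guarantees based on hierarchical sparsity need one of these two
numbers to exceed $L$. We determine the whole trade-off up to subpolynomial
factors. It is necessary and sufficient that $O_\theta$ is at least the number
of paths per delay, that $O_\tau$ is at least the number of paths per angle,
and that $O_\theta O_\tau\ge L$. The same holds for any fixed number of axes,
with one inequality for each subset of axes. One deterministic sampling pattern
serves all channels that satisfy the inequalities. The estimator runs in
polynomial time and amplifies arbitrary noise by only a constant in the
Euclidean norm. In particular, a fixed product of partial DFT matrices stably
recovers everything that any Kronecker scheme of slightly smaller size could
recover, even one designed with knowledge of the support. We also treat
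unseparated off-grid paths, and we show that random patterns attain the region
with logarithmic overhead for each fixed channel.
\end{abstract}

\section{Introduction}

Channel acquisition in wideband massive MIMO consumes two resources. Every
observed antenna needs a receiver chain, and every pilot subcarrier is lost for
data and for other users. Compressed sensing (CS) can save on both, since the
channel consists of few paths. However, the samples form a Cartesian product of
antennas and subcarriers. The sensing matrix is therefore a Kronecker product
of two partial DFT matrices, and its restricted isometry property (RIP) is no
better than that of its weaker factor.

Wunder et al.\ \cite{source} asked how the numbers $O_\theta$ of antennas and
$O_\tau$ of subcarriers must scale for efficient and reliable estimation. For
$L$ paths, at most $K$ per angle, they showed that $O_\theta\gtrsim L$ and
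$O_\tau\gtrsim K$ suffice up to logarithms. Their tool, the hierarchical RIP
(HiRIP) of Kronecker products \cite{roth}, was developed further in
\cite{twc,flinth,he}. For paths with distinct delays and angles, all of these
bounds put the full load $L$ on one axis. They do not say whether pilots can be
exchanged for antennas, so that about $\sqrt L$ of each would do.

Such an exchange is known in weaker forms. Dasarathy et al.\ \cite{dasarathy}
recover a fixed square matrix with sparse rows and columns from a balanced
sketch with random sparse binary factors, with an error bound in $\ell_1$. They
leave the rectangular case and tensors open. H\"ugel, Rauhut and Strohmer
\cite{hugel} recover a fixed radar scene of $L$ targets with random phases from
about $\sqrt L$ random antennas. Neither result gives what the HiRIP gives at
its corner of the trade-off: a Euclidean error bound for all channels at once,
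from the Fourier samples that a receiver actually sees.

\textbf{Contributions}. We obtain such a bound on the entire feasible region
and for any fixed number of axes (Theorem~\ref{thm:main}). The region has the
form of the Slepian--Wolf rate region \cite{sw}, and the matching converse
holds for all Kronecker measurements. The patterns are deterministic and exist
for all DFT lengths. We do not establish an RIP, for which the explicit
construction in \cite{km} reaches order $O^{2/3-o(1)}$ with $O$ rows. Instead,
we prove a one-sided inequality with mixed norms and derive an estimator from
it. Theorem~\ref{thm:random} covers the random patterns of \cite{source}, and
Theorem~\ref{thm:offgrid} covers off-grid paths.

Several ingredients come from elsewhere. We hash each axis by Trevisan's
construction \cite{trevisan} with weak designs \cite{rrv}, used as a condenser
as in \cite{tuz}. Condensers were used for deterministic Walsh--Hadamard
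sampling in \cite{ci} and for universal Slepian--Wolf coding in \cite{bz}.
Pairing hashing with noise reduction at several scales goes back to \cite{hhs}.
The main new step concerns Euclidean stability on several axes. We merge the
scales by Smolyak's formula \cite{smolyak} and use submodularity of information
to control every term that does not cancel.

\textbf{Basic notations}. $\norm{\cdot}$ is the Euclidean norm of an array, and
$\norm{\cdot}_1,\norm{\cdot}_\infty$ are taken entrywise. The array $h_S$
agrees with $h$ on $S$ and vanishes elsewhere. We put
$e(v):=\exp(2\pi\mathrm{i}v)$. The letters $I,U,V$ denote subsets of the axes
$\{1,\dots,\ell\}$. We write $m_I:=\prod_{i\in I}m_i$, likewise for other
sizes, and $j(I):=\sum_{i\in I}j_i$.

\textbf{Organization of the paper:} Sections~II and III give the model and the
problem. Section~IV presents the converse, the algorithm, the main theorem and
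the patterns. Section~V deals with basis mismatch. The longer proofs are in the
appendices.

\section{Wideband Signal Model}

Consider a uniform linear array of $M$ antennas and $N$ OFDM subcarriers. If
all paths lie on the delay/angle grid, the transfer matrix is, after reflecting
the angle index, the two-dimensional DFT of a matrix $W$ with one nonzero entry
per path \cite{source}. Planar arrays, transmit arrays and Doppler shifts add
further axes. We therefore work on $G:=\Z_{N_1}\times\dots\times\Z_{N_\ell}$,
with all $N_i\ge2$, and write
\[
H(\omega)=(\F W)(\omega):=\sum_{x\in G}W(x)\,e(-\langle\omega,x\rangle),
\qquad \langle\omega,x\rangle:=\sum_{i}\omega_ix_i/N_i .
\]
By Parseval's identity, $\norm{W-\hat W}^2$ is the mean squared error per entry
of the channel estimate $\F\hat W$. The receiver observes
\[
Y(\omega)=H(\omega)+Z(\omega),\qquad
\omega\in\Omega:=\Omega_1\times\dots\times\Omega_\ell,\qquad O_i:=|\Omega_i|,
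\]
where $Z$ is noise. Several slots can be processed separately with the same
pattern, so we consider one slot.

Each $\Omega_i$ is the support of a probability measure $c_i$, which the
receiver uses to weight the samples. For $c:=c_1\otimes\dots\otimes c_\ell$ put
$\norm{Z}_c^2:=\sum_\omega c(\omega)|Z(\omega)|^2$. Uniform weights give the
normalization of \cite{source}. For any weights, centered noise of variance
$\sigma^2$ has $\E\norm{Z}_c^2=\sigma^2$.

\section{Problem Statement}

\begin{problem}
For which $(O_1,\dots,O_\ell)$ can a class of sparse channels be estimated
efficiently from one pattern $\Omega$, with
$\norm{W-\hat W}\lesssim\norm{Z}_c$ for every channel in the class and every
$Z$?
\end{problem}

The RIP constants of the factors cannot decide this. Let $A=[\mathrm{Id}\;\,Q]$
with $Q$ a random orthogonal $O\times O$ matrix. With high probability $A$ has
the RIP of order proportional to $O$ (cf.\ \cite{lv}). Yet $AWA^T=0$ for
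$W=\mathrm{diag}(\mathrm{Id},-\mathrm{Id})$, which has only $2O$ nonzero
entries, all in distinct rows and columns. We want to recover nearly $O^2$ such
entries.

\section{Pattern and Algorithm Design Exploiting Slice Sparsity}

\subsection{Slice Sparsity and Algorithm Design}

An \emph{$I$-slice} of $G$ is obtained by fixing the coordinates outside $I$
and letting those in $I$ vary.

\begin{definition}[Admissible supports]
Let $\mm=(m_1,\dots,m_\ell)$ be positive integers, called budgets. A set
$S\subseteq G$ is \emph{$\mm$-admissible} if, for every nonempty $I$, each
$I$-slice contains at most $m_I$ points of $S$.
\end{definition}

\begin{proposition}[Converse]\label{prop:converse}
Let $A_i\in\C^{m_i\times N_i}$ be arbitrary. If $A_1\otimes\dots\otimes A_\ell$
is injective on the arrays supported in $S$, then $S$ is $\mm$-admissible.
\end{proposition}
\begin{proof}
An array supported in the $I$-slice through $x$ is mapped to
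$y\otimes\bigotimes_{i\notin I}A_i(\cdot,x_i)$ for some $y\in\C^{m_I}$. These
images lie in a space of dimension at most $m_I$.
\end{proof}

Our convex substitute for admissibility is the norm
\[
\norm{h}_{\mm}:=\max_{I\ne\emptyset}\frac1{\sqrt{m_I}}
\Big(\sum_{I\text{-slices }\Sigma}\norm{h_\Sigma}_1^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, $\norm{h}_\mm\le\sqrt2\norm h$ if $h$ is supported in a
union of two admissible sets. Let $\mathcal T_\mm$ keep an entry if, for every
nonempty $I$, it is among the $m_I$ entries of largest modulus in its
$I$-slice, with ties broken by a fixed order. All other entries are set to
zero, so the result has admissible support. Algorithm~\ref{alg} alternates this
operator with a second-order cone program. It needs no knowledge of the noise
level. Throughout, $\delta:=2^{-\ell-4}$.

\begin{algorithm}[h]
\caption{Slice thresholding pursuit}\label{alg}
\begin{algorithmic}[1]
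\REQUIRE samples $Y$, weights $c$, budgets $\mm$, constant $C_0$ of
Theorem~\ref{thm:main}
\STATE $\hat W^{(0)}=0$
\FOR{$n=0,1,2,\dots$}
\STATE $\tilde W\in\arg\min_{h}\ C_0\norm{Y-\F h}_c
       +\delta\norm{h-\hat W^{(n)}}_\mm$
\STATE $\hat W^{(n+1)}=\mathcal T_\mm(\tilde W)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

Put $\bar m:=\max_im_i$ and $\bar N:=\max\{16,\bar m,N_1,\dots,N_\ell\}$.

\begin{theorem}[Recovery on the whole region]\label{thm:main}
For every $\ell\ge1$ and $\epsilon\in(0,1)$ there are constants $C_0,C$ with
the following property. For all lengths $N_i$ and budgets $\mm$, one can
compute weights $c_1,\dots,c_\ell$ deterministically in time $\bar N^C$ such
that
\begin{equation}\label{eq:size}
O_i\le m_i\cdot\bar m^{\epsilon}\exp\big(C(\log\log\bar N)^2\big)
\end{equation}
and the following hold.

(i) Every $h\in\C^G$ satisfies
\begin{equation}\label{eq:width}
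\norm h\le C_0\norm{\F h}_c+\delta\norm h_\mm .
\end{equation}

(ii) For all $W$, all $Z$ and every $\mm$-admissible $S$,
Algorithm~\ref{alg} satisfies
\[
\norm{W-\hat W^{(n)}}\le2^{-n}\norm W+C\norm Z_c
+C\big(\norm{W_{S^c}}+\norm{W_{S^c}}_\mm\big).
\]

(iii) If $Z=0$, every minimizer $\hat W$ of $\norm h_1$ subject to $\F h=Y$ on
$\Omega$ satisfies $\norm{W-\hat W}_1\le4\norm{W_{S^c}}_1$ for every
$\mm$-admissible $S$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Consider two axes and $L$ paths. Let $K$ be the largest number of paths with a
common angle and $K'$ the largest number with a common delay. By
Proposition~\ref{prop:converse} and Theorem~\ref{thm:main}, the answer to
Problem~1 is
\begin{equation}\label{eq:region}
O_\theta\ge K',\qquad O_\tau\ge K,\qquad O_\theta O_\tau\ge L,
\end{equation}
up to the factor in \eqref{eq:size}. The result of \cite{source} corresponds to
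the point $(L,K)$. If $K=K'=1$ and $L$ grows like a power of $\bar N$, then
$O_\theta=L^{a+o(1)}$ antennas and $O_\tau=L^{1-a+o(1)}$ pilots suffice for any
$a\in[0,1]$. Here $\epsilon$ tends to zero slowly, and $C$ grows with it. For
fixed $\epsilon$ the noise term has the optimal order, because a single path of
gain $\rho$ cannot be told from noise with $\norm Z_c=|\rho|$.

\subsection{Construction of the Patterns}\label{sec:construction}

The \emph{kernel} of a probability measure $c$ on $\Z_n$ is
$\check c(x):=\sum_\omega c(\omega)e(\omega x/n)$, and similarly on $G$. We
have $\check c(0)=1$ and
\begin{equation}\label{eq:filter}
(\check c*h)(x)=\sum_\omega c(\omega)(\F h)(\omega)\,e(\langle\omega,x\rangle).
\end{equation}
The first lemma provides kernels that localize to the buckets of a hash
function. A small family of such hash functions spreads every distribution.

\begin{lemma}[Hashing one axis]\label{lem:hash}
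Let $\epsilon_0,\eta\in(0,1)$, let $C_1$ be sufficiently large in terms of
them, and put $\Gamma:=\bar m^{\epsilon_0}\exp(C_1(\log\log\bar N)^2)$. Let
$2\le n\le\bar N$ and $1\le b\le\bar m$. In time polynomial in $\bar N$ one can
construct a finite abelian group $\mathcal Y$, a function
$\psi:\mathcal Y\to[0,1]$ and, for each $t$ in a finite set of seeds, a map
$f_t:\Z_n\to\mathcal Y$ and a probability measure $c_t$ on $\Z_n$, such that:

(a) $\sum_t|\supp c_t|\le\Gamma b$;

(b) $|\check c_t(x-x')|\le\psi(f_t(x)-f_t(x'))$ for all $t,x,x'$, and
$\sum_y\psi(y)\le\Gamma$;

(c) for every distribution $p$ on $\Z_n$, with $X\sim p$ and an independent
uniform seed $t$,
\[
\Prob\big[\,p\{x:f_t(x)=f_t(X)\}>\Gamma p(X)+1/b\,\big]\le\eta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hash}.
\end{proof}

We also use small-bias sets. For $r\ge1$ there is a probability measure on
$O(r\log\bar N)$ points of $\Z_n$ whose kernel has modulus at most $r^{-1/2}$
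at every $x\ne0$. It exists by Hoeffding's inequality and can be computed
deterministically in time polynomial in $n$ and $r$ \cite{wx}.

In this subsection the budgets may be any reals $m_i\ge1$. Fix
\[
\kappa:=\ell^2+2\ell+2,\quad \epsilon_0:=\frac{\epsilon}{2\kappa+2},\quad
R:=(1+1/\epsilon_0)^\ell,\quad \eta:=\frac1{24\cdot4^\ell R},\quad
C_0:=2^{\ell+2}R,
\]
and then take $C_1$ so large that also $\Gamma\ge2^\ell/\eta$. The
\emph{levels} of axis $i$ are the integers $j\ge0$ with $\Gamma^j\le m_i$.
There are at most $R$ level vectors $\jj=(j_1,\dots,j_\ell)$.

For level $j$ of axis $i$, apply Lemma~\ref{lem:hash} with $n=N_i$ and
$b=m_i\Gamma^{-j}$. Convolve each $c_t$ with a small-bias measure for
$r=\Gamma^{j+2\kappa}$, and call the result $c_{i,j,t}$. Its kernel
$\Phi_{i,j}$, in which we suppress the seed, satisfies
\begin{equation}\label{eq:kernel}
\Phi_{i,j}(0)=1,\qquad
|\Phi_{i,j}(x-x')|\le\Gamma^{-\kappa-j/2}\,\psi(f_t(x)-f_t(x'))
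\quad(x\ne x').
\end{equation}
Thus a higher level has fewer buckets and stronger attenuation inside a bucket.
Define $c_i$ by averaging $c_{i,j,t}$ first over the seeds and then over the
levels. By (a), for large $C_1$,
\begin{equation}\label{eq:count}
|\supp c_i|\le m_i\Gamma^{2\kappa+2}.
\end{equation}

The pattern contains all seeds. Only in the analysis do we draw an independent
uniform seed for each pair $(i,j)$. We then put
$\Phi_\jj:=\bigotimes_i\Phi_{i,j_i}$.

For $\mu:G\to[0,\infty)$, let $\mu_U(x)$ be the sum of $\mu$ over the $U$-slice
through $x$. For a distribution $p$ on $G$ and $p(x)>0$, define
\[
s_U(x):=\frac{p_U(x)}{p(x)},\qquad
\D(x):=\{\jj\in\mathbb N_0^\ell:\ \Gamma^{j(U)}s_U(x)\le m_U\text{ for all }U\}.
\]
The number $s_U(x)$ is an effective sparsity of the slice. Since $s_U\ge1$, all
members of $\D(x)$ are level vectors. They are the ones with enough buckets to
isolate $x$. The interference of type $I$ at $x$ is
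\[
E^\mu_{\jj,I}(x):=\sum_{x':\ \{i:\,x_i'\ne x_i\}=I}\mu(x')\,|\Phi_\jj(x-x')| .
\]

\begin{lemma}[Interference]\label{lem:interference}
Fix $p$ and $\mu$, and let $X\sim p$ be independent of the seeds. With
probability at least $1-2\cdot4^\ell R\eta$, all $\jj\in\D(X)$ and all
$\emptyset\ne I\subseteq U$ satisfy
\begin{equation}\label{eq:interference}
E^\mu_{\jj,I}(X)\le\Gamma^{-\ell^2-1-j(I)/2}\,\frac{\mu_U(X)}{s_U(X)} .
\end{equation}
For $\mu=p$, this event implies
\begin{equation}\label{eq:isolated}
\sum_{x'\ne X}p(x')|\Phi_\jj(X-x')|\le p(X)/2
\qquad\text{for all }\jj\in\D(X).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:interference}.
\end{proof}

\begin{proposition}\label{prop:core}
If $\norm h_\mm\le\eta\norm h$, then $\norm h\le C_0\norm{\F h}_c$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

The idea is visible for two axes. Suppose isolation requires $j_1+j_2\le J$.
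Suppressing the interference along the first axis may require $j_1=J$, and
along the second $j_2=J$. No single kernel does both. But the combination
$\sum_{j_1+j_2=J}\Phi_\jj-\sum_{j_1+j_2=J-1}\Phi_\jj$ telescopes to
$\Phi_{1,J}$ along the first axis and to $\Phi_{2,J}$ along the second.

\subsection{Random Patterns}

For a channel that is independent of the pattern, the random sampling of
\cite{source} attains the region with logarithmic overhead. The estimator uses
medians and halving thresholds, as in the sparse Fourier algorithms
\cite{ik,nsw}.

\begin{theorem}\label{thm:random}
Fix $W$ with $\mm$-admissible support $S$ and $\norm W_\infty\le\rho$, and let
$Z$ be i.i.d.\ $\mathcal{CN}(0,\sigma^2)$. Let $\zeta\in(0,1)$, let $P\ge1$ and
$n_i\ge2^{\ell+10}m_i$ be integers, and put
\[
g:=\lceil8\log(2P|G|/\zeta)\rceil,\qquad
\nu^2:=\frac{\sigma^2\log(2|G|/\zeta)}{\prod_i\min(n_i,N_i)} .
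\]
Form $\Omega_i$ from $Pgn_i$ independent uniform draws. An estimator that knows
$\rho,\sigma$ and uses $O(Pg)$ FFTs returns, with probability at least
$1-\zeta$, an array $\hat W$ supported in $S$ with
\[
\norm{W-\hat W}^2\le|S|\max\{4^{-P}\rho^2,\,2^{\ell+10}\nu^2\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\section{Performance Under Basis Mismatch}

Now let $H(\omega)=\sum_{a=1}^L\rho_a\,e(-\langle\omega,\xi_a\rangle)$ for
$0\le\omega_i<N_i$, with arbitrary $\xi_a\in\mathbb R^\ell$. Let $S\subseteq G$
be the set of occupied cells $\lfloor\xi_a\rfloor$. No separation is assumed,
and a cell may contain any number of paths. For $\beta\in(0,1/2)$, let
$G_\beta$ consist of the $\omega$ with $\beta\le\omega_i/N_i\le1-\beta$ for all
$i$.

\begin{theorem}\label{thm:offgrid}
Let $r\ge1$ be an integer, and use the pattern and algorithm of
Theorem~\ref{thm:main} for the budgets $\lceil2r/\beta+3\rceil^\ell m_i$. There
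is a fixed window $w:G\to[0,1]$ such that, whenever $S$ is $\mm$-admissible,
the iterates computed from the samples $wY$ satisfy
\[
\Big(\frac1{|G|}\sum_{\omega\in G_\beta}
|H(\omega)-(\F\hat W^{(n)})(\omega)|^2\Big)^{1/2}
\le C'\Big(\norm Z_c+(2^{-n}+\pi^{-r})\sum_a|\rho_a|\Big),
\]
where $C'$ depends only on $\ell$ and $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:offgrid}.
\end{proof}

Away from the edges of the array and the band, the mismatch error thus decays
exponentially in $r$, at a cost polynomial in $r$.

\section{Conclusion}

Antennas and pilots can be exchanged freely within the region
\eqref{eq:region}. On any fixed number of axes, and up to the overhead in
\eqref{eq:size}, counting dimensions slice by slice gives the only obstruction
to efficient, uniform and stable Kronecker Fourier sampling. The construction
is asymptotic. Its constants are too large for present array sizes, and at the
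corner treated in \cite{source} the HiRIP has the smaller overhead. We do not
know whether the overhead can be made polylogarithmic on the whole region, or
whether independent random patterns serve all admissible channels at once.

\appendices

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}

\emph{Parameters.} Put $\Lambda:=\lceil\log_2\bar N\rceil+1$,
$\gamma:=\epsilon_0/6$ and $\alpha:=\eta/(2\Lambda)$. Let $q=2^u$ be the least
power of two with $q^\gamma\ge8\Lambda/\alpha^2$, so that
$u=O(\log\log\bar N)$. Put $\lambda:=q^{1-\gamma}$ and
$k:=\lfloor\log_\lambda b\rfloor+1\le\Lambda$. From
$\lambda^{k-1}\le b\le\lambda^k$ we get
\begin{equation}\label{eq:q}
q^k\le qb\bar m^{2\gamma},\qquad 4^k\le q^{\gamma k}\le q\bar m^{2\gamma}.
\end{equation}

\emph{Multipliers.} Let $x\ne0$ in $\Z_n$ and let $a$ be a uniform unit. Then
$ax/n$ modulo one is uniform on the reduced fractions with denominator
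$n'=n/\gcd(n,x)>1$. At most $2n'/q$ of these are within distance $1/q$ of an
integer, and Euler's function satisfies $n'/\varphi(n')\le1+\log_2n'$. Hence
$\Prob[\dist(ax/n,\Z)<1/q]\le2\Lambda/q$.

Take independent units $a_v$, $v\in\{0,1\}^u$, and let $B_x$ count those for
which this event occurs. Then
$\E\sum_{x\ne0}2^{B_x}\le\bar N\exp(2\Lambda)\le2^{4\Lambda}$. Choosing the
$a_v$ one at a time to minimize the conditional expectation gives
$B_x\le4\Lambda$ for all $x\ne0$. Define
$g_v(x):=\lfloor q\{a_vx/n\}\rfloor\in\Z_q$, where $\{\cdot\}$ is the
fractional part. Two distinct points have the same symbol $g_v$ for at most a
fraction $4\Lambda/q$ of the $v$.

Given lists $\mathcal L_v\subseteq\Z_q$ of size at most $\lambda$, we claim
that
\begin{equation}\label{eq:johnson}
\mathcal E:=\{x:\Prob_v[g_v(x)\in\mathcal L_v]>\alpha\}
\quad\text{has at most $q$ elements.}
\end{equation}
Indeed, count the ordered pairs in $\mathcal E$ with equal symbols and average
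over $v$. By Cauchy--Schwarz the average is at least
$\alpha^2|\mathcal E|^2/\lambda\ge8\Lambda|\mathcal E|^2/q$. It is at most
$|\mathcal E|+4\Lambda|\mathcal E|^2/q$, which proves the claim.

\emph{The maps.} Let $d:=u\lceil u/\gamma\rceil$. Following \cite{rrv}, choose
$u$-element sets $T_1,\dots,T_k\subseteq\{1,\dots,d\}$ with
\begin{equation}\label{eq:design}
\sum_{j<i}2^{|T_i\cap T_j|}\le(1+2\gamma)(i-1)\qquad\text{for all }i.
\end{equation}
To do so, split $\{1,\dots,d\}$ into $u$ equal blocks and let every set contain
one point of each block. A random $T_i$ has
$\E2^{|T_i\cap T_j|}\le(1+\gamma/u)^u\le1+2\gamma$. Conditional expectations,
taken block by block, give a deterministic choice.

The seeds are $t\in\{0,1\}^d$. Write $v_j$ for the restriction of $t$ to $T_j$,
and set
\[
f_t(x):=(g_{v_1}(x),\dots,g_{v_k}(x))\in\mathcal Y:=\Z_q^k .
\]
Let $c_t$ be the law of $\sum_{j\le k}(z_j-z_j')a_{v_j}$ modulo $n$, with all
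$z_j,z_j'$ independent and uniform on $\{0,\dots,q-1\}$.

\emph{Properties (a) and (b).} By \eqref{eq:q}, the supports have total size at
most $2^d(2q)^k\le2^dq^2\bar m^{4\gamma}b\le\Gamma b$. The kernel
$\check c_t(x-x')$ is a product of $k$ Fej\'er kernels. The $j$-th one is at
most $\min\{1,(2q\dist(a_{v_j}(x-x')/n,\Z))^{-2}\}$. If the $j$-th symbols of
$x$ and $x'$ have cyclic distance $y\ge2$, this is at most $1/(4(y-1)^2)$. Let
$\psi$ be the product of these bounds, using the bound one for $y\le1$. Then
$\sum\psi\le(3+\pi^2/12)^k\le4^k\le\Gamma$.

\emph{Property (c).} Let $P_i(x)$ be the $p$-mass of the points that share the
first $i$ symbols of $f_t(x)$, with $P_0=1$. Say that $x$ \emph{stalls} at step
$i$ if $P_i(x)>P_{i-1}(x)/\lambda$. Given the seed and the first $i-1$ symbols,
at most $\lambda$ values of the $i$-th symbol cause a stall.

Fix $i$ and the bits of $t$ outside $T_i$. The first $i-1$ symbols of a point
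$x$ are then a function of $v=v_i$. Symbol $j$ depends on only $|T_i\cap T_j|$
bits of $v$. By \eqref{eq:design}, at most $q^{(1+2\gamma)(i-1)}$ functions
occur as $x$ varies. Points with the same function have the same lists of
stalling symbols. By \eqref{eq:johnson}, at most $q^{(1+2\gamma)i}$ points
therefore stall at step $i$ with probability greater than $\alpha$. For
$\theta_i:=\alpha q^{-(1+2\gamma)i}$ it follows that
\[
\Prob[\,p(X)\le\theta_i\text{ and $X$ stalls at step }i\,]\le2\alpha .
\]
With probability at least $1-2k\alpha\ge1-\eta$, none of these $k$ events
occurs. In that case let $i$ be the largest index with $p(X)\le\theta_i$, or
zero if there is none. There is no stall up to step $i$, so
$P_k(X)\le\lambda^{-i}$. If $i=k$, this is at most $1/b$. Otherwise
$p(X)>\theta_{i+1}$, and \eqref{eq:q} gives
\[
P_k(X)/p(X)\le\lambda^{-i}/\theta_{i+1}\le q^{2+3\gamma k}/\alpha
\le q^5\bar m^{6\gamma}/\alpha\le\Gamma .
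\]
This proves (c). \qed

\section{Proof of Lemma \ref{lem:interference}}\label{app:interference}

Fix a level vector $\jj$ and a nonempty $I$. Write $f_i,\psi_i$ and
$b_i=m_i\Gamma^{-j_i}$ for the objects at level $j_i$ of axis $i$. For disjoint
sets of axes $B,V$, call $x,x'$ equivalent if $f_i(x_i)=f_i(x_i')$ for $i\in B$
and $x_i=x_i'$ for $i\notin B\cup V$. Let $Q(B,V)$ be the $p$-mass of the class
of $X$. In particular $Q(\emptyset,V)=p_V(X)$.

Let $i\in B$. Condition on the seeds of the other axes and on the class of $X$
for the pair $(B\setminus\{i\},V\cup\{i\})$. This does not involve the seed of
axis $i$. Lemma~\ref{lem:hash}(c), applied to the conditional law of $X_i$,
gives
\[
Q(B,V)\le\Gamma\,Q(B\setminus\{i\},V)+Q(B\setminus\{i\},V\cup\{i\})/b_i
\]
with probability at least $1-\eta$. Start from $(I,\emptyset)$ and remove the
axes in a fixed order. After fewer than $2^\ell$ applications we obtain
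\begin{equation}\label{eq:cell}
Q(I,\emptyset)\le\Gamma^\ell\sum_{V\subseteq I}p_V(X)/b_V .
\end{equation}
If $\jj\in\D(X)$, then $b_V\ge s_V(X)$, so the right side is at most
$2^\ell\Gamma^\ell p(X)$.

Next fix all seeds, and call the classes for $(I,\emptyset)$ cells. The function
\[
\tilde\mu(x):=\sum_{x'\text{ in the $I$-slice of }x}\mu(x')
\prod_{i\in I}\psi_i(f_i(x_i)-f_i(x_i'))
\]
is constant on cells. For $U\supseteq I$, every $U$-slice $\Sigma$ is a union
of cells. Different cells of one $I$-slice have different hash values. By
Lemma~\ref{lem:hash}(b), the values of $\tilde\mu$ on the cells of $\Sigma$,
one for each cell, thus sum to at most $\Gamma^\ell\mu(\Sigma)$. Hence
\[
\E\big[\tilde\mu(X)\,p_U(X)/Q(I,\emptyset)\ \big|\ X\in\Sigma\big]
\le\Gamma^\ell\mu(\Sigma).
\]
By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:ratio}
\tilde\mu(X)\le\eta^{-1}\Gamma^\ell\mu_U(X)\,Q(I,\emptyset)/p_U(X).
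\end{equation}

A union bound gives \eqref{eq:cell} and \eqref{eq:ratio} for all $\jj,I,U$ with
the stated probability. Since $\Gamma\ge2^\ell/\eta$, they yield
$\tilde\mu(X)\le\Gamma^{2\ell+1}\mu_U(X)/s_U(X)$ whenever $\jj\in\D(X)$. By
\eqref{eq:kernel}, $E^\mu_{\jj,I}\le\Gamma^{-\kappa-j(I)/2}\tilde\mu$, and
\eqref{eq:interference} follows. For \eqref{eq:isolated}, take $\mu=p$ and
$U=I$, and sum over $I$. \qed

\section{Proof of Proposition \ref{prop:core}}\label{app:core}

Normalize $\norm h=1$, put $p:=|h|^2$ and $\mu:=|h|$, and let $X\sim p$.

\emph{Step 1: good points.} For nonempty $U$, summation over the $U$-slices
$\Sigma$ and Cauchy--Schwarz give
\[
\E\sqrt{s_U(X)}=\E\frac{\mu_U(X)}{\sqrt{p_U(X)}}
=\sum_\Sigma\mu(\Sigma)\sqrt{p(\Sigma)}
\le\sqrt{m_U}\,\norm h_\mm\le\eta\sqrt{m_U}.
\]
So each of the two inequalities
\begin{equation}\label{eq:typical}
s_U(X)\le m_U,\qquad \mu_U(X)\le|h(X)|\sqrt{m_Us_U(X)}
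\end{equation}
fails with probability at most $\eta$.

Given $U,V$, let $y,y',y''$ range over the coordinates in $(U\cup V)^c$,
$V\setminus U$ and $U\setminus V$, respectively. In terms of the marginals of
$p$,
\[
\E\frac{s_U(X)s_V(X)}{s_{U\cup V}(X)s_{U\cap V}(X)}
=\sum_{p(y,y',y'')>0}\frac{p(y,y')\,p(y,y'')}{p(y)}\le1 .
\]
Hence, except with probability $1/\Gamma\le\eta$,
\begin{equation}\label{eq:modular}
s_U(X)s_V(X)\le\Gamma s_{U\cup V}(X)s_{U\cap V}(X).
\end{equation}

Given the seeds, call a point of $\supp h$ \emph{good} if it satisfies all
instances of \eqref{eq:typical} and \eqref{eq:modular}, as well as the
conclusions of Lemma~\ref{lem:interference} for both $\mu$ and $p$. Then $X$ is
good with probability at least $1-6\cdot4^\ell R\eta=3/4$.

\emph{Step 2: the combined kernel.} Fix the seeds and a good point $x$, and
write $\D=\D(x)$. This set is closed under decreasing coordinates, and it
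contains $0$ by \eqref{eq:typical}. With $\Phi_{i,-1}:=0$, define
\[
\Xi:=\sum_{\jj\in\D}\ \bigotimes_{i=1}^\ell(\Phi_{i,j_i}-\Phi_{i,j_i-1}).
\]
Suppose $y\in G$ is nonzero exactly on the axes in $I$. For $i\notin I$, the
$i$-th factor at $y$ equals one if $j_i=0$ and zero otherwise. Only the set
$\D_I$ of members of $\D$ that vanish outside $I$ therefore contributes.
Expanding the remaining factors gives
\begin{equation}\label{eq:smolyak}
\Xi(y)=\sum_{\jj\in\D_I}\chi^I_\jj\,\Phi_\jj(y),\qquad
\chi^I_\jj:=\sum_{z\in\{0,1\}^I}(-1)^{|z|}\,\mathbf 1[\jj+z\in\D].
\end{equation}
In particular $\Xi(0)=1$ and $|\chi_\jj^I|\le2^\ell$. Expanding all $\ell$
factors instead shows that $\Xi$ is a linear combination of the $\Phi_\jj$,
$\jj\in\D$, with coefficients of modulus at most $2^\ell$.

\emph{Step 3: every surviving term is small.} Let $I\ne\emptyset$, and let
$\jj\in\D_I$ have $\chi^I_\jj\ne0$. Define the slack of the constraint $U$ by
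\[
\Delta_U:=\log_\Gamma\big(m_U/s_U(x)\big)-j(U)\ \ge0 .
\]
Fix $i\in I$, and pair the terms of $\chi^I_\jj$ that differ only in $z_i$.
Some pair does not cancel. So there is a $z$ with $z_i=0$ such that $\jj+z$
lies in $\D$ but leaves $\D$ when its $i$-th coordinate is raised by one. A
constraint $U_i$ violated in this way contains $i$ and has
$\Delta_{U_i}<\ell$.

By \eqref{eq:modular} and $\Delta_{U\cap V}\ge0$, we have
$\Delta_{U\cup V}\le\Delta_U+\Delta_V+1$. The union
$U:=\bigcup_{i\in I}U_i$ thus contains $I$ and has
$\Delta_U\le\ell^2+\ell\le2\ell^2$. Also $j(U)=j(I)$, because $\jj$ vanishes
outside $I$. Using this $U$ in \eqref{eq:interference} and \eqref{eq:typical},
we get
\[
E^\mu_{\jj,I}(x)\le\Gamma^{-\ell^2-1+\Delta_U/2}|h(x)|\le|h(x)|/\Gamma .
\]
Now \eqref{eq:smolyak} gives
\[
|(\Xi*h)(x)-h(x)|\le\sum_{I\ne\emptyset}\sum_{\jj\in\D_I}
|\chi^I_\jj|E^\mu_{\jj,I}(x)\le4^\ell R\,|h(x)|/\Gamma\le|h(x)|/2 .
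\]
By the last sentence of Step~2 and Cauchy--Schwarz,
\begin{equation}\label{eq:visible}
|h(x)|^2\le4^{\ell+1}R\sum_{\jj\in\D(x)}|(\Phi_\jj*h)(x)|^2 .
\end{equation}

\emph{Step 4: summation.} Keep the seeds fixed. Let $c_\jj$ be the product
measure with kernel $\Phi_\jj$, and let $G_\jj$ be the set of good $x$ with
$\jj\in\D(x)$. Consider the characters $e(-\langle\cdot,x\rangle)$,
$x\in G_\jj$, in $L^2(c_\jj)$. The entries of their Gram matrix have modulus
$|\Phi_\jj(x-x')|$. By \eqref{eq:isolated} and Schur's test with the weights
$p(x)$, this matrix has norm at most $3/2$. So \eqref{eq:filter} implies
\[
\sum_{x\in G_\jj}|(\Phi_\jj*h)(x)|^2\le\tfrac32\norm{\F h}_{c_\jj}^2 .
\]
Sum \eqref{eq:visible} over the good points and average over the seeds. The
definition of $c$ gives $\sum_\jj\E c_\jj\le Rc$. Therefore
\[
\tfrac34\le\Prob[X\text{ is good}]
\le\tfrac32\,4^{\ell+1}R^2\norm{\F h}_c^2 ,
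\]
and $1\le C_0\norm{\F h}_c$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Apply Section~\ref{sec:construction} to the budgets
$m_i':=m_i/(\eta\delta)^2$. This changes $\bar m$ and $\bar N$ by at most a
constant factor, so \eqref{eq:count} gives \eqref{eq:size}.

(i) We have $\norm h_{\mm'}\le\eta\delta\norm h_\mm$. Either
Proposition~\ref{prop:core} applies, or
$\norm h<\eta^{-1}\norm h_{\mm'}\le\delta\norm h_\mm$.

(ii) Put $\varepsilon_n:=\norm{W_S-\hat W^{(n)}}$. Apply \eqref{eq:width} to
$\tilde W-W$. By the triangle inequality, $\norm{\tilde W-W}$ is at most the
sum of the objective values of $\tilde W$ and $W$ in Algorithm~\ref{alg}. As
$\tilde W$ is a minimizer,
\[
\norm{\tilde W-W}\le2C_0\norm Z_c+2\delta\norm{W-\hat W^{(n)}}_\mm
\le2C_0\norm Z_c+2\delta\norm{W_{S^c}}_\mm+2\sqrt2\,\delta\varepsilon_n .
\]
For each $I$, the entries rejected by the rule for $I$ have energy at most
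$\norm{\tilde W_{S^c}}^2$, because $S$ has at most $m_I$ points in each
$I$-slice. Thus
$\norm{\tilde W-\mathcal T_\mm\tilde W}\le2^{\ell/2}\norm{\tilde W-W_S}$, and
\[
\varepsilon_{n+1}\le2^{\ell+1}\norm{\tilde W-W_S}
\le\tfrac12\varepsilon_n
+2^{\ell+2}\big(C_0\norm Z_c+\norm{W_{S^c}}+\norm{W_{S^c}}_\mm\big).
\]
Iterate this from $\varepsilon_0\le\norm W$ and add $\norm{W_{S^c}}$.

(iii) Let $h\ne0$ satisfy $\F h=0$ on $\Omega$, and take $p:=|h|/\norm h_1$.
For each nonempty $U$,
\[
\Prob[X\in S,\ s_U(X)>m_U']\le\sum_{x\in S}p_U(x)/m_U'\le m_U/m_U'\le\eta .
\]
By \eqref{eq:filter}, $\Phi_0*h=0$, so the inequality in \eqref{eq:isolated}
cannot hold for $\jj=0$. Lemma~\ref{lem:interference} then gives
$\Prob[0\in\D(X)]\le2\cdot4^\ell R\eta$. Altogether
$p(S)\le2^\ell\eta+2\cdot4^\ell R\eta\le1/4$. For $h=\hat W-W$, minimality of
$\hat W$ yields
$\norm h_1\le2\norm{h_S}_1+2\norm{W_{S^c}}_1
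\le\frac12\norm h_1+2\norm{W_{S^c}}_1$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

Regard $Z$ as defined on all of $G$ and write $Z=\F z$. The entries of $z$ are
$\mathcal{CN}(0,\sigma^2/|G|)$. With probability at least $1-\zeta/2$ we have
$\norm z_\infty^2\le\sigma^2\log(2|G|/\zeta)/|G|$. Fix such a $z$.

Split the draws into $P$ rounds of $g$ batches, each batch having $n_i$ draws
on axis $i$. Let $\Phi$ be the kernel of the product of the empirical measures
of one batch. By independence and orthogonality of characters, the variables
$\Phi(y)$, $y\in G$, are orthogonal. Moreover $\Phi(0)=1$, and
$\E|\Phi(y)|^2=1/n_I$ if $y$ is nonzero exactly on $I$.

Suppose the current residual $h=W-\hat W$ is supported in $S$ and has
$\norm h_\infty\le\tau$. Initially $\hat W=0$ and $\tau=\rho$. Stop if
$\tau^2<2^{\ell+10}\nu^2$. Otherwise, each batch of the next round provides
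$\Phi*(h+z)$ by \eqref{eq:filter}, and
\[
\E|(\Phi*(h+z))(x)-h(x)|^2
\le2\tau^2\sum_{I\ne\emptyset}\frac{m_I}{n_I}
+2\norm z_\infty^2\sum_I\frac{N_I}{n_I}
\le\frac{\tau^2}{512}+2^{\ell+1}\nu^2\le\frac{\tau^2}{256}.
\]
So a batch estimates $h(x)$ within $\tau/8$ with probability at least $3/4$.
Let $v(x)$ be the median over the $g$ batches, taken separately for real and
imaginary parts. By Hoeffding's inequality, $\norm{v-h}_\infty\le\tau/4$ except
with probability $|G|\exp(-g/8)\le\zeta/(2P)$.

Add $v(x)$ to $\hat W(x)$ wherever $|v(x)|>\tau/4$. Nothing is added outside
$S$, and the new residual is bounded by $\tau/2$. Halve $\tau$ and repeat, for
at most $P$ rounds. \qed

\section{Proof of Theorem \ref{thm:offgrid}}\label{app:offgrid}

Put $B:=r/\beta\ge2$. Let $\phi$ be the indicator of $[\beta/2,1-\beta/2]$,
convolved $r$ times with the uniform density on $[-1/(2B),1/(2B)]$. Then $\phi$
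is continuous, takes values in $[0,1]$, vanishes outside $(0,1)$ and equals one
on $[\beta,1-\beta]$. Its Fourier transform at frequency $f$ is bounded by
$B^r(\pi|f|)^{-r-1}$.

For real $\xi$, expand $\phi(v)e(-\xi v)$ on $[0,1]$ in the functions $e(-jv)$,
$j\in\Z$. Dropping all terms with $|j-\xi|>B$ causes a uniform error of at most
\[
2\pi^{-r-1}B^r\sum_{k\ge0}(B+k)^{-r-1}
\le2\pi^{-r-1}(1/B+1/r)\le\pi^{-r}.
\]
Let $w(\omega):=\prod_i\phi(\omega_i/N_i)$. Multiplying over the axes and
summing over the paths gives
\[
wH=\F W+Z',\qquad\norm{Z'}_\infty\le2^\ell\pi^{-r}\sum_a|\rho_a|,
\]
where $W$ is supported in at most $(2B+3)^\ell$ translates of $S$. This support
is admissible for the enlarged budgets. Parseval's identity gives
$\norm W\le(1+2^\ell)\sum_a|\rho_a|$.

Apply Theorem~\ref{thm:main}(ii) to $wY=\F W+(Z'+wZ)$, noting that
$\norm{Z'+wZ}_c\le\norm{Z'}_\infty+\norm Z_c$. Since $w=1$ on $G_\beta$, the
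error in question is at most $\norm{W-\hat W^{(n)}}+\norm{Z'}_\infty$, which
gives the stated bound. \qed

\begin{thebibliography}{99}
\bibitem{source} G. Wunder, I. Roth, A. Flinth, M. Barzegar,
S. Haghighatshoar, G. Caire, and G. Kutyniok, ``Hierarchical sparse channel
estimation for massive MIMO,'' arXiv:1803.10994, 2018.
\bibitem{roth} I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder,
``Hierarchical restricted isometry property for Kronecker product
measurements,'' arXiv:1801.10433, 2018.
\bibitem{twc} G. Wunder, S. Stefanatos, A. Flinth, I. Roth, and G. Caire,
``Low-overhead hierarchically-sparse channel estimation for multiuser wideband
massive MIMO,'' \emph{IEEE Trans. Wireless Commun.}, 2019.
\bibitem{flinth} A. Flinth, B. Gro{\ss}, I. Roth, J. Eisert, and G. Wunder,
``Hierarchical isometry properties of hierarchical measurements,''
arXiv:2005.10379, 2020.
\bibitem{he} Y. He and G. Joseph, ``A hierarchical view of structured sparsity
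in Kronecker compressive sensing,'' arXiv:2409.08699, 2024.
\bibitem{dasarathy} G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak,
``Sketching sparse matrices,'' arXiv:1303.6544, 2013.
\bibitem{hugel} M. H\"ugel, H. Rauhut, and T. Strohmer, ``Remote sensing via
$\ell_1$ minimization,'' arXiv:1205.1366, 2012.
\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\bibitem{km} C. K\"ummerle and D. G. Mixon, ``Explicit restricted isometries
with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.
\bibitem{trevisan} L. Trevisan, ``Extractors and pseudorandom generators,''
\emph{J. ACM}, 2001.
\bibitem{rrv} R. Raz, O. Reingold, and S. Vadhan, ``Extracting all the
randomness and reducing the error in Trevisan's extractors,''
\emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{tuz} A. Ta-Shma, C. Umans, and D. Zuckerman, ``Lossless condensers,
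unbalanced expanders, and extractors,'' \emph{Combinatorica}, 2007.
\bibitem{ci} M. Cheraghchi and P. Indyk, ``Nearly optimal deterministic
algorithm for sparse Walsh--Hadamard transform,'' in \emph{Proc. SODA}, 2016.
\bibitem{bz} B. Bauwens and M. Zimand, ``Universal almost optimal compression
and Slepian--Wolf coding in probabilistic polynomial time,''
arXiv:1911.04268, 2019.
\bibitem{hhs} A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin, ``One sketch
for all: Fast algorithms for compressed sensing,'' in \emph{Proc. STOC}, 2007.
\bibitem{smolyak} S. A. Smolyak, ``Quadrature and interpolation formulas for
tensor products of certain classes of functions,''
\emph{Dokl. Akad. Nauk SSSR}, 1963.
\bibitem{lv} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and
vector quantization,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{wx} A. Wigderson and D. Xiao, ``Derandomizing the Ahlswede--Winter
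matrix-valued Chernoff bound using pessimistic estimators, and applications,''
\emph{Theory of Computing}, 2008.
\bibitem{ik} P. Indyk and M. Kapralov, ``Sample-optimal Fourier sampling in any
constant dimension,'' in \emph{Proc. FOCS}, 2014.
\bibitem{nsw} V. Nakos, Z. Song, and Z. Wang, ``(Nearly) sample-optimal sparse
Fourier transform in any dimension; RIPless and filterless,'' in
\emph{Proc. FOCS}, 2019.
\end{thebibliography}

\end{document}
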